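# Tight Rates and Clipping Bias in Private Recursive Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive estimators can lower privacy noise because a gradient difference can be clipped at a smaller threshold than a gradient. We determine how much this gains in PRDO, the fixed-threshold method of Fan, Luo and Zhang. Consider $n$ nodes with $N$ records each, $G$-Lipschitz and $L$-smooth losses on $\mathbb R^d$, and initial gap $\Delta$. On each fixed network, the best tuning has worst-case squared gradient norm of order
$$\sigma\sqrt{L\Delta\,G\min\{G,\sqrt{L\Delta}\}},\qquad \sigma:=\frac{\sqrt{d\log(1/\delta)}}{\sqrt n\,N\varepsilon}.$$
When $G^2\gg L\Delta$, this beats both the original guarantee and private Exact Diffusion. It is nevertheless linear in $\sigma$, whereas step-dependent sensitivities attain $\sigma^{4/3}$. The obstruction is a bias of clipped differences that can make the method climb a convex objective forever, even without noise. We give matching upper and lower bounds on this bias.

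## 1. Introduction

In private decentralized learning, nodes minimize a common objective while every message protects the individual records behind it. The noise in a message is proportional to its sensitivity. PRDO [1] lowers the sensitivity by combining Exact Diffusion (ED) [2] with the STORM recursion [3] and clipping each record's gradient difference at a fixed threshold. Its convergence theorem assumes that clipping never acts, and active clipping is left as future work. Since a smaller threshold means less noise, one may hope that removing this assumption yields a faster rate.

Related methods support this hope. DP-SRM introduced private recursive momentum [4]. Later methods reach squared gradient norm of order $\sigma^{4/3}$, up to logarithms, by tying the sensitivity to the last step length [5, 6] or by normalizing the step [7]. The same exponent is available without a trusted server [8], and hence on any connected graph by relaying messages. PriSMA gives upper bounds for clipped recursive momentum without bounded gradients [9]. The lower bounds in [5, 8] come from mean estimation and have order $\sigma^2$.

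Lower bounds are also known for particular methods. Clipping skewed stochastic gradients displaces the fixed points of SGD [10], and Koloskova, Hendrikx and Stich bound this displacement tightly [11]. Drori and Shamir use quadratics with Gaussian noise to show that the standard SGD rate is tight [12]. We borrow both the skew and the noisy quadratics. Neither result covers clipped differences, which vanish at every fixed point and can cancel the lag of a momentum estimator.

We determine the effect of these differences and make three contributions.

**(i)** We construct losses on which clipped differences sustain uphill motion. With momentum parameter $\gamma\ll L\alpha$, stepsize $\alpha$ and threshold $C\ll L\alpha G$, the worst-case bias is of order $\min\{G^2,L\alpha C^2/\gamma^3\}$.

**(ii)** We prove the lower bound stated in the abstract. It allows every $\gamma$, every $C$ and every $\alpha\le1/L$, and it holds for all iterates in the second half of the run. The hard objectives are convex, and all nodes hold the same data.

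**(iii)** We give a tuning that attains this rate on every network, without assuming that the differences stay unclipped.

## 2. Problem and Preliminaries

### 2.1. Problem formulation

Node $i$ holds losses $\ell_{i1},\dots,\ell_{iN}$. Put $f_i=N^{-1}\sum_r\ell_{ir}$ and $f=n^{-1}\sum_if_i$. For simplicity, $N$ is a multiple of $8$. An instance belongs to $\mathcal F(L,G,\Delta)$ if every $\nabla\ell_{ir}$ is $L$-Lipschitz with norm at most $G$, and $f(0)-\inf f\le\Delta$.

As in [1], the mixing matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with second eigenvalue $\lambda<1$. Define
$$\Gamma=\frac{n\sqrt\lambda}{1-\sqrt\lambda},\qquad G_0=\min\{G,\sqrt{L\Delta}\},\qquad R=\sigma\sqrt{L\Delta GG_0},\qquad R_1=\sigma G\sqrt{L\Delta}.$$
Exact averaging has $\Gamma=0$. A bar denotes an average over nodes.

Let $\operatorname{clip}_C$ be the projection onto the ball of radius $C$, and write $\beta=1-\gamma$. Our $C$ and $\nu$ are $C_\Delta$ and $\gamma\nu_{\rm dp}$ in [1].

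> **Algorithm 1 (PRDO [1]).** Start from $x_i^0=\psi_i^0=0$ and $v_i^{-1}=0$. For $t=0,\dots,T-1$, each node $i$ does the following.
>
> 1. Draw a Poisson batch $\mathcal B_i^t$ of expected size $b$, and draw $\xi_i^t\sim\mathcal N(0,\nu^2I_d)$. At $t=0$, use $b_0$ and $\nu_0$ instead.
> 2. Set $q_i^0=b_0^{-1}\sum_{r\in\mathcal B_i^0}\operatorname{clip}_{C_g}(\nabla\ell_{ir}(0))$ and, for $t\ge1$,
> $$q_i^t=\frac1b\sum_{r\in\mathcal B_i^t}\Big[\gamma\operatorname{clip}_{C_g}\big(\nabla\ell_{ir}(x_i^t)\big)+\beta\operatorname{clip}_C\big(\nabla\ell_{ir}(x_i^t)-\nabla\ell_{ir}(x_i^{t-1})\big)\Big].\tag{1}$$
> 3. Set $v_i^t=\beta v_i^{t-1}+q_i^t+\xi_i^t$ and $\psi_i^{t+1}=x_i^t-\alpha v_i^t$.
> 4. Set $x_i^{t+1}=\sum_jW_{ij}(\psi_j^{t+1}+x_j^t-\psi_j^t)$.

We call the bracket in (1) the *record query*. The choice $\gamma=1$ is private ED.

### 2.2. Differential privacy preliminaries

Fix $0<\varepsilon\le1$ and $0<\delta<1/2$. A record query has norm at most $S=\gamma C_g+\beta C$, so the noise multipliers are $z=b\nu/S$ and $z_0=b_0\nu_0/C_g$. The sampled Gaussian accountant [13] charges
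$$\varepsilon_{\rm SG}(a;p,z)=\frac1{a-1}\log\mathbb E\,e^{J(J-1)/(2z^2)},\qquad J\sim\operatorname{Binomial}(a,p).$$
We call a tuning *certified* if, for some integer $a\ge2$,
$$\varepsilon_{\rm SG}(a;b_0/N,z_0)+(T-1)\,\varepsilon_{\rm SG}(a;b/N,z)+\frac{\log(1/\delta)}{a-1}\le\varepsilon.\tag{2}$$
This is the test of [1, Appendix G], with a separate multiplier allowed in the first round. By Rényi composition, it makes the whole transcript record-level $(\varepsilon,\delta)$-DP.

Jensen's inequality gives $\varepsilon_{\rm SG}(a;p,z)\ge ap^2/(2z^2)$, with equality at $p=1$. The AM–GM inequality applied to the last two terms of (2) then gives $z^2\ge2(T-1)(b/N)^2\log(1/\delta)/\varepsilon^2$. For $T\ge2$, therefore,
$$s^2:=\mathbb E\|\bar\xi^1\|^2=\frac{d\nu^2}{n}\ \ge\ \sigma^2TS^2.\tag{3}$$
The lower bound uses privacy only through (3).

## 3. Proposed Construction

We add small ripples to the record gradients. They cancel in the objective, but their clipped differences push the model in the direction in which it is already moving. All losses in this section depend only on the first coordinate, written $x$.

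Let $C>0$ and $L\alpha\le1$. Fix a speed $w$ with $6C/(L\alpha)\le w\le G/32$, and put $\tau=4\alpha w$. Let $\chi$ be the continuous $7\tau$-periodic function with
$$\chi(0)=-12C,\qquad \chi'=\frac{6C}{\alpha w}\ \text{ on }(0,\tau),\qquad \chi'=-\frac{C}{\alpha w}\ \text{ on }(\tau,7\tau).$$
Take any $F$ whose derivative is $(L/8)$-Lipschitz and bounded by $G/8$. Each node receives $N/8$ records of each of eight types:
$$\ell_0=8F,\qquad \ell_j'(x)=\chi(x-j\tau),\quad j=1,\dots,7.\tag{4}$$
These losses are $L$-smooth and $G$-Lipschitz. The sum of the seven ripples has slope zero and mean zero, so it vanishes and $f=F$.

An interval of length at most $\tau$ meets at most two of the cells $(j\tau,(j+1)\tau)$, and exactly one ripple increases on each cell. Hence, for every $x$ and every step $u\in[\alpha w,4\alpha w]$,
$$\operatorname{clip}_C\big(\ell_j'(x)-\ell_j'(x-u)\big)=-C\quad\text{for at least five of the eight types.}\tag{5}$$
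The mean clipped difference is then at most $-C/4$, whatever $F$ is. Since the model moves along $-v$, this is a forward force. It acts as negative friction, a familiar source of self-sustained motion in physics [14].

For $0<\theta\le w$, define the convex *ramp* by
$$F'(x)=\min\{\theta,\ -4w+L\max\{x,0\}/8\}.\tag{6}$$
Its initial gap is $64w^2/L$, and $F'(x)=\theta$ for $x\ge40w/L$.

**Proposition 1 (Sustained ascent).** *Let $L\alpha\le1$, $C_g\ge G$, $\gamma\le L\alpha/192$ and $0<C\le L\alpha G/192$. Use (4) and (6) with $\theta=w=\min\{G,C/\gamma\}/32$. With full batches and no noise, Algorithm 1 satisfies $\bar x^t\ge2\alpha wt$ on every network. In particular, $\|\nabla f(\bar x^t)\|=w$ for all $t\ge20/(L\alpha)$, and $f(\bar x^t)\to+\infty$.*

The schedule in [1] has $L\alpha\asymp T^{-1/3}$ and $\gamma\asymp T^{-2/3}$. Its sensitivity is within a factor two of the minimum $\gamma G$ when $C_g=G$ and $C=\gamma G$. For large $T$, Proposition 1 applies to this choice with $w=G/32$. The inactive-clipping assumption in [1] therefore cannot simply be dropped.

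## 4. Analysis

We first quantify the bias without noise and then determine the best private rate. The following conditions are used.

**Assumption 1 (Parameter range).** $0<\alpha\le1/L$, $0<\gamma\le1$, $C\ge0$, $C_g\ge G$ and $T\ge4$.

Thus gradients are never clipped, which removes the known bias of [10, 11]. Differences may be clipped arbitrarily often.

**Assumption 2 (Initial noise).** For a constant $\kappa\ge1$, we have $\nu_0^2\le\kappa m\nu^2$, where $m:=\min\{T,1/\gamma\}$.

The initial noise is therefore at most a constant times the noise that the recursion accumulates anyway. The calibration in [1] satisfies this with $\kappa=c_\gamma^{-2}$, where $c_\gamma$ is its schedule constant.

**Assumption 3 (Accuracy regime).** $3000\,\sigma^2G^2\le R\le G_0^2$.

This places $R$ between the mean-estimation error and the trivial bound. For fixed $L,G,\Delta$, it holds for all small $\sigma$.

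### 4.1. Clipping bias

Run Algorithm 1 with full batches and no noise. Let $\Phi$ be the supremum of
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2$$
over all finite $\Delta$ and all instances in $\mathcal F(L,G,\Delta)$.

**Theorem 1 (Bias of clipped differences).** *Let Assumption 1 hold.*

*(a) If $\lambda=0$, then $\Phi\le\min\{G^2,\,26L\alpha C^2/\gamma^3\}$. Moreover, $\Phi=0$ whenever $\gamma\ge2L\alpha$ or $C\ge L\alpha G$.*

*(b) There is a universal $c>0$ such that, on every network, $\gamma\le cL\alpha$ and $C\le cL\alpha G$ imply*
$$\Phi\ge c\min\Big\{G^2,\ \frac{L\alpha C^2}{\gamma^3}\Big\}.$$

The worst-case bias of gradient clipping does not increase with the threshold [11]. Here the bias vanishes at $C=0$, grows with $C$, and vanishes again for large $C$.

### 4.2. Convergence and privacy

**Theorem 2 (Lower bound for every tuning).** *There are $A,c>0$, depending only on $\kappa$ and an upper bound on $\Gamma$, with the following property. Take any certified tuning that satisfies Assumptions 1–3 and $\min\{d,b,b_0\}\ge A\log(nT)$. Then $\mathcal F(L,G,\Delta)$ contains an instance, with convex $f$ and identical local data, on which*
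$$\Pr\Big[\min_{T/2\le t\le T}\|\nabla f(\bar x^t)\|^2\ge cR\Big]\ge1-\frac1T.$$
*If $\gamma=1$ and $R_1\le G_0^2$, then $R$ can be replaced by $R_1$.*

In particular, the criterion $T^{-1}\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2$ used in [1] is at least $cR/4$.

**Theorem 3 (Matching tuning).** *Under Assumption 3, choose $b=b_0=N$, $C_g=G$, and*
$$L\alpha=\frac{\sigma^2}{196(1+\Gamma)^2},\qquad\gamma=L\alpha\frac{G_0}G,\qquad C=5L\alpha G_0,\qquad T=\Big\lceil\frac{\Delta}{3000\alpha R}\Big\rceil,$$
$$\nu^2=\frac{10TS^2\log(1/\delta)}{N^2\varepsilon^2},\qquad\nu_0^2=\frac{\nu^2}\gamma.$$
*This tuning is certified, satisfies Assumptions 1 and 2 with $\kappa=1$, and has $T\le(1+\Gamma)^2\sigma^{-4}$. If $d\ge A_0\log(n(1+\Gamma)/\sigma)$, then every instance in $\mathcal F(L,G,\Delta)$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2=\mathcal O(R).$$
*Both $A_0$ and the hidden constant are universal.*

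**Remark 1 (Size of the benefit of recursion).** Because $S/\gamma\ge G$, the bound in [1, Theorem 1] is at least of order
$$L\Delta T^{-2/3}+\sigma^2G^2T^{2/3}\ge2R_1.$$
Theorem 3 improves it by the factor $R_1/R=\max\{1,(G^2/(L\Delta))^{1/4}\}$. Theorem 2 shows that private ED cannot achieve this improvement, and that PRDO can achieve nothing further.

The reason is a conflict between noise and bias. By (3), an error much smaller than $R$ requires $S\ll L\alpha G_0$. In that range, either the ripples drive the model uphill, or $C$ is so small that the method behaves like a weakly damped heavy ball.

**Conclusions.** A fixed difference threshold can reduce the dependence on the gradient bound, but it cannot improve the privacy exponent. Our lower bound concerns the iterates of Algorithm 1 with constant parameters, and its constant depends on the network unless $\Gamma$ is bounded. Time-varying schedules and averaged outputs remain open.

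# Proof appendices

The letter $K$ denotes constants that may change between lines and depend only on $\kappa$ and an upper bound on $\Gamma$. We first choose $c_1>0$ small in terms of these constants, which do not depend on $c_1$. We then choose $A$ large and $c_0>0$ small in terms of $c_1$.

## A. Notation and basic estimates

Write $u_i^t=x_i^t-x_i^{t-1}$. For any sequence, write $\dot v^t=v^t-v^{t-1}$, with $v^{-1}=0$. Split each direction into its data and noise parts:
$$v_i^t=y_i^t+e_i^t,\qquad y_i^t=\sum_{j\le t}\beta^{t-j}q_i^j,\qquad e_i^t=\sum_{j\le t}\beta^{t-j}\xi_i^j.$$
Put $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. Assumption 2 gives
$$\operatorname{rms}(\bar e^t)\le Ks\sqrt m,\qquad\operatorname{rms}(e_i^t)\le Ks\sqrt{nm}.\tag{A.1}$$

**Lemma A.1 (Network response).** *We have $\bar x^{t+1}=\bar x^t-\alpha\bar v^t$. There is a deterministic linear map $\mathcal D$, acting on each coordinate in the same way, such that*
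$$x_i^t-\bar x^t=-\alpha(\mathcal Dv)_i^t,\qquad u_i^t-\bar u^t=-\alpha(\mathcal D\dot v)_i^t.$$
*For any array $g$, the value $\mathcal Dg$ depends only on the deviations $g_l^j-\bar g^j$, and*
$$\|(\mathcal Dg)_i^t\|\le\sqrt n\sum_{j<t}\lambda^{(t-j)/2}\max_l\|g_l^j\|\le\frac{\Gamma}{\sqrt n}\max_{l,\,j<t}\|g_l^j\|.\tag{A.2}$$

*Proof.* Stack the node vectors as rows. Eliminating $\psi$, as in [1, Appendix B], gives
$$X^{t+1}=W(2X^t-X^{t-1}-\alpha V^t+\alpha V^{t-1}),\qquad X^{-1}=X^0=0.$$
The solution is $X^t=-\alpha\sum_{j<t}M_{t-j}V^j$, where $M_j$ multiplies an eigenvector of $W$ with eigenvalue $\mu$ by $\operatorname{Re}\big[(\mu+\mathrm i\sqrt{\mu(1-\mu)})^j\big]$. This factor is $1$ when $\mu=1$ and has modulus at most $\lambda^{j/2}$ otherwise. Project away from the all-ones vector and bound each row by the Frobenius norm. ∎

For $t\ge1$, let $\eta^t$ be $\bar q^t$ minus its conditional mean given the past. Let $I_t$ indicate that all $nN$ record queries of round $t$ have norm at most $s$. This indicator is determined by the past.

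**Lemma A.2 (Concentration).** *Each event below fails with probability at most $4e^{-c'\min\{d,b,b_0\}}$, where $c'>0$ depends only on $c_1$.*

*(G) A given centered isotropic Gaussian vector $Z\in\mathbb R^d$ satisfies $\frac34\operatorname{rms}(Z)\le\|Z\|\le\frac54\operatorname{rms}(Z)$, and its first coordinate has modulus at most $c_1\operatorname{rms}(Z)$.*

*(B) In a given round, the number of records sampled from a given set of $N/8$ records at one node is within a factor $1\pm c_1$ of its mean.*

*(M) For given reals $a_j$, we have $\|\sum_{j\ge1}a_jI_j\eta^j\|\le\frac s4(\sum_{j\ge1}a_j^2)^{1/2}$.*

*Proof.* The claims for (G) and (B) are the standard Gaussian, chi-square and Chernoff bounds. For (M), we use the Bernstein form of [15, Theorem 3.4]. If a Hilbert-space martingale starts at zero, has increments of norm at most $M$, and has conditional second moments summing to at most $V$, then its norm exceeds $r$ with probability at most $2\exp(-r^2/(2V+2Mr/3))$. Reveal the sampling indicators one record at a time. Then $M=\|a\|_2s/(nb)$ and $V=\|a\|_2^2s^2/(nb)$ are valid, and the failure probability is at most $2e^{-nb/35}$. ∎

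Each lemma in Appendices C and D uses at most $20nT$ such events. They are (B) for eight equal groups at every node and round, (G) for all $e_i^t$ and $\bar e^t$, and (G) and (M) for the sums named in its proof. For large $A$, these hold together with probability at least $1-1/T$. We call this the *good event*. On it, every batch has at most twice its expected size.

## B. Clipping bias

Here batches are full and there is no noise. If $\lambda=0$ or the local data are identical, all local models coincide by Lemma A.1. Dropping bars, we have $v^0=\nabla f(0)$ and
$$x^{t+1}=x^t-\alpha v^t,\qquad v^t=\beta v^{t-1}+\gamma\nabla f(x^t)+\beta d^t,\qquad\|d^t\|\le C,\tag{B.1}$$
where $d^t$ is the mean clipped difference.

**Proof of Proposition 1.** The hypotheses give $6C\le L\alpha w$ and $32\gamma w\le C$. Let $w_t=-v^t$, so that $w_0=4w$. We show inductively that $w_t\ge2w$.

If $w_{t-1}\ge3w$, then $w_t\ge3\beta w-\gamma w-C\ge2w$. If $w_{t-1}\in[2w,3w]$, then (5) gives
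$$w_t-w_{t-1}\ge-4\gamma w+\beta C/4\ge0.$$
The conclusions now follow from (6). ∎

**Proof of Theorem 1.**

*Step 1: the cases without bias.* If $C\ge L\alpha G$, induction shows that $v^t=\nabla f(x^t)$ and that no difference is clipped. The method is then gradient descent, and $\Phi=0$.

Suppose that $\gamma\ge2L\alpha$, and put $r^t=v^t-\nabla f(x^t)$. Then $r^0=0$ and $\|r^t\|\le\beta\|r^{t-1}\|+L\alpha\|v^{t-1}\|$. Young's convolution inequality gives $\sum_{t<T}\|r^t\|^2\le\frac14\sum_{t<T}\|v^t\|^2$. Since $L\alpha\le1/2$, smoothness gives
$$f(x^{t+1})\le f(x^t)-\tfrac34\alpha\|v^t\|^2+\alpha\|r^t\|\|v^t\|.$$
Summing yields $\sum_t\|v^t\|^2\le4\Delta/\alpha$, so again $\Phi=0$.

*Step 2: the upper bound.* Assume $\gamma\le2L\alpha$, and define $\mathcal E_t=\beta\|v^t\|^2+(2\gamma/\alpha)f(x^{t+1})$. Take the inner product of the direction update in (B.1) with $v^t$, and use
$$\alpha\langle\nabla f(x^t),v^t\rangle\le f(x^t)-f(x^{t+1})+\tfrac\alpha2\|v^t\|^2.$$
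This gives
$$\mathcal E_t-\mathcal E_{t-1}\le2C\|v^t\|-\gamma\|v^t\|^2.\tag{B.2}$$
The energy is bounded below, and $\|v^t\|\le G+C/\gamma$. By Cauchy–Schwarz, the limiting upper average of $\|v^t\|^2$ is therefore at most $4C^2/\gamma^2$.

Next take the inner product of
$$\gamma\nabla f(x^t)=\dot v^t+\gamma v^{t-1}-\beta d^t$$
with $\nabla f(x^t)$. Summation by parts bounds $\sum_t\langle\nabla f(x^t),\dot v^t\rangle$ by $L\alpha\sum_t\|v^t\|^2$ plus bounded endpoint terms. The limiting upper average $\Phi_f$ of $\|\nabla f(x^t)\|^2$ thus satisfies
$$\gamma\Phi_f\le4L\alpha C^2/\gamma^2+3C\sqrt{\Phi_f}.$$
Hence $\Phi_f\le8L\alpha C^2/\gamma^3+9C^2/\gamma^2\le26L\alpha C^2/\gamma^3$. The bound $G^2$ is immediate, which proves (a).

*Step 3: an objective with steep bumps.* For (b), assume $0<C\le L\alpha G/192$ and $\gamma\le L\alpha/20000$. Put $w=C/(48\gamma)$. If $w>G/200$, Proposition 1 already gives $\Phi\ge(G/200)^2$. Otherwise, let
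$$H=\min\Big\{\frac G8,\ w\sqrt{\frac{L\alpha}{32\gamma}}\Big\}\ge25w,\qquad F(x)=\frac{8H^2}L\Big[1-\cos\Big(\frac{Lx}{8H}-\varphi\Big)\Big],$$
where $H\sin\varphi=4w$. Use the records (4), and again write $w_t=-v^t$. Then
$$w_0=4w,\qquad0\le(2\gamma/\alpha)F\le w^2,\qquad|w_t-\beta w_{t-1}|\le\gamma H+C\le w/4.$$

*Step 4: the model crosses every bump.* Put $\mathcal E'_t=w_t^2+(2\gamma/\alpha)F(x^t)$. Combine $w_t^2-w_{t-1}^2\ge2w_{t-1}(w_t-w_{t-1})$ with
$$F(x^t)-F(x^{t-1})\ge\alpha w_{t-1}F'(x^t)-\tfrac\alpha2w_{t-1}^2$$
to obtain
$$\mathcal E'_t-\mathcal E'_{t-1}\ge w_{t-1}(-2\beta d^t-3\gamma w_{t-1}).$$
By (5), the right side is nonnegative when $w_{t-1}\in[w,4w]$.

We claim that $w_t>0$ and $\mathcal E_t'\ge4w^2$ for all $t$. These two inequalities imply $w_t\ge w$, and they hold at $t=0$. If $w_{t-1}\in[w,4w]$, the energy does not decrease and $w_t\ge\beta w-w/4>0$. If $w_{t-1}>4w$, then $w_t\ge2w$. This proves the claim.

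By (B.2), $\mathcal E_t$ can exceed $\mathcal E_{t-1}$ only if $w_t\le96w$. Thus $\mathcal E_t\le(96^2+1)w^2$, and $w_t\le100w$ for all $t$.

*Step 5: count the steep iterates.* In each round the phase of $F$ advances by an amount in $[\vartheta,100\vartheta]$, where $\vartheta=L\alpha w/(8H)\le1/200$. A complete period therefore contains at most $7/\vartheta$ iterates. At least $1/(100\vartheta)$ of them lie in the arc of length $2\pi/3$ on which $F'\ge H/2$. Hence $\Phi\ge H^2/2800$, which proves (b). ∎

## C. One-dimensional instances

Appendices C and D work under the hypotheses of Theorem 2 and on the good event. Every instance in them has convex $f$ and identical local data. In this appendix, all vectors stand for their first coordinates.

**Lemma C.1 (Short horizon).** *Suppose that $0<\theta\le c_1G_0$, $\alpha T\theta^2\le c_1\Delta$ and $\alpha ms\sqrt T\,\theta\le c_1\Delta$. Then some instance in $\mathcal F(L,G,\Delta)$ has $\|\nabla f(\bar x^t)\|=\theta$ for all $t\le T$.*

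*Proof.* Give all records the same loss. Its derivative equals $-\theta$ up to $x=\Delta/(2\theta)$, then rises with slope $L$ to zero and stays there. The gap is $\Delta/2+\theta^2/(2L)\le\Delta$.

Suppose that all local models before time $t$ lie in the linear part. Their gradient differences vanish, so $|y_i^j|\le2\theta$ for $j<t$. Also $\operatorname{rms}(\sum_{j<t}\bar e^j)\le Kms\sqrt T$. By (G), (A.1) and (A.2),
$$|x_i^t|\le K\alpha(T\theta+ms\sqrt T)\le Kc_1\Delta/\theta\le\Delta/(2\theta).$$
By induction, no local model leaves the linear part. ∎

**Lemma C.2 (Ascent with noise).** *Suppose that $L\alpha T\ge1/c_1$, $\gamma\le c_1$, $0<\theta\le w\le c_1G_0$ and $s\sqrt m\le w$. Assume one of the following:*

*(i) $C\le c_1L\alpha w$ and $\gamma w\le c_1C$;*

*(ii) $\gamma T\le4$ and $\theta+C/\gamma\le c_1w$.*

*Then some instance in $\mathcal F(L,G,\Delta)$ has $\|\nabla f(\bar x^t)\|=\theta$ for $T/2\le t\le T$.*

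*Proof.* Let $F$ be the ramp (6), whose gap is at most $\Delta$. Put $w_t=-\bar y^t$. By (G) and (A.1),
$$|\bar e^t|\le Kc_1w,\qquad|e_i^t|\le Kc_1\sqrt n\,w.$$

*Step 1: local steps in case (i).* Use the records (4). Event (B) for the eight types gives $|q_i^0+4w|\le Kc_1w$ and, for $t\ge1$,
$$|q_i^t|\le(1+c_1)[\gamma(4w+12C)+C]\le2C.$$
Hence $|y_i^t|\le5w+2C/\gamma$, and $|\dot y_i^t|\le5C\le5c_1w$ for $t\ge1$. Apply (A.2) to $\dot v$, after subtracting the common value $-4w$ at time zero. This gives
$$|u_i^t/\alpha-w_{t-1}|\le Kc_1w\le w.$$

*Step 2: the speed stays above $2w$ in case (i).* Initially $w_0\ge3w$. If $w_{t-1}\ge3w$, then $w_t\ge3\beta w-2C\ge2w$. If $w_{t-1}\in[2w,3w]$, then Step 1 shows that (5) applies at every node. Therefore
$$q_i^t\le-\beta(\tfrac14-c_1)C+2\gamma(w+12C)\le-C/8,$$
and $w_t\ge w_{t-1}-3\gamma w+C/8\ge w_{t-1}$.

*Step 3: case (ii).* Give every record the loss $F$. Then $w_0\ge3w$, and $q_i^t\le2(\gamma\theta+C)$ for $t\ge1$. Since $\beta^T\ge e^{-8}$, we get $w_t\ge(3e^{-8}-2c_1)w$.

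In both cases, $\bar u^{t+1}=\alpha(w_t-\bar e^t)\ge e^{-8}\alpha w$. For $t\ge T/2$ this gives $\bar x^t\ge40w/L$, where the ramp has slope $\theta$. ∎

## D. Quadratic instances

For $0<h\le c_1L$, let $\phi$ be the convex Huber function with $\nabla\phi(x)=\operatorname{clip}_{G/3}(hx)$. At each node, give half of the records the loss $3\phi$ and half the loss $-\phi$. Then $f=\phi$, and the instance lies in $\mathcal F(L,G,\Delta)$ with gap zero.

Call round $t$ *regular* if $h\|x_i^j\|\le G/3$ for all $i$ and all $j\le t$. We have $q_i^0=0$. In a regular round $t\ge1$,
$$\bar q^t=\gamma h\bar x^t+\rho^t+\eta^t,\qquad\rho^t=\frac\beta{2n}\sum_i\big[\operatorname{clip}_C(3hu_i^t)-\operatorname{clip}_C(hu_i^t)\big].$$
The mean clipped difference $\rho^t$ satisfies
$$\|\rho^t\|\le\min\{C,\ h\max_i\|u_i^t\|\},\qquad\rho^t=0\ \text{ if }\ h\min_i\|u_i^t\|\ge C.\tag{D.1}$$
Thus saturated differences cancel exactly.

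Put $\omega^2=\alpha\gamma h$, and define the heavy-ball impulse response by
$$p_0=0,\qquad p_1=1,\qquad p_{j+1}=(1+\beta-\omega^2)p_j-\beta p_{j-1}.$$
Set $\rho^0=\eta^0=0$. If the rounds before $t$ are regular, then
$$-\bar x^t/\alpha=Z^t+\sum_{j<t}p_{t-j}\eta^j+\sum_{j<t}p_{t-j}\rho^j,\qquad Z^t:=\sum_{j<t}p_{t-j}\bar\xi^j.\tag{D.2}$$
If also $I_j=1$ for $1\le j<t$, then (G) and (M) show that the sum of the first two terms has norm between $\frac12\operatorname{rms}(Z^t)$ and $\frac32\operatorname{rms}(Z^t)$.

Define
$$k=\min\{T,1/(\alpha h)\},\qquad\Lambda=\Lambda(h)=\alpha hms\sqrt k.$$
Both proofs below first establish
$$\alpha h\operatorname{rms}(Z^t)\le K\Lambda\quad(t\le T),\qquad\alpha h\operatorname{rms}(Z^t)\ge\Lambda/K\quad(T/2\le t\le T).\tag{D.3}$$

**Lemma D.1 (Strong damping).** *If $\alpha hm\le c_1$ and $\Lambda\le c_1G$, then $\|\nabla f(\bar x^t)\|\ge c_1\Lambda$ for $T/2\le t\le T$.*

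*Proof. Step 1: the impulse response.* Note that $m\le k$. The characteristic roots satisfy $\mu_1\mu_2=\beta$ and $(1-\mu_1)(1-\mu_2)=\omega^2$. They are either complex conjugate or both in $[0,1)$. Order them so that $|\mu_2|\le\sqrt\beta$. From $p_j=\sum_{l<j}\mu_1^{j-1-l}\mu_2^l$ we get
$$|p_j|\le\min\{j,2/\gamma\},\qquad\sum_j|p_j|\le\max\{\omega^{-2},4\gamma^{-2}\}.$$
It follows that $\sum_{j\le T}|p_j|\le2mk$. Indeed, the first bound gives this when $k=T$. When $k<T$, we have $m=1/\gamma\le c_1k$ and $\omega^{-2}=mk$, so the second bound gives it. Consequently $\sum_{j\le T}p_j^2\le4m^2k$, and Assumption 2 yields the upper bound in (D.3).

For the lower bound, let $\hat p_j=\sum_{l<j}\beta^l\ge\frac12\min\{j,1/\gamma\}$. Then
$$p_j=\hat p_j-\omega^2\sum_{l<j}\hat p_{j-l}p_l\ge(1-2\alpha hj)\hat p_j.$$
Thus $p_j\ge\frac14\min\{j,m\}$ for $j\le k/4$. If $t\ge T/2$, then $t-1\ge\max\{1,k/4\}$, and so $\sum_{j<t}p_j^2\ge m^2k/K$. For $k<8$, the term $p_1=1$ alone suffices. This proves (D.3).

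*Step 2: the nonlinear terms stay small.* We show inductively that each round $j\ge1$ is regular and satisfies
$$I_j=1,\qquad\|\rho^j\|\le c_1^{1/4}s/\sqrt k,\qquad\|q_i^j\|\le c_1^{-1/8}s/\sqrt k.$$
Assume this for $j<t$. The last term of (D.2) contributes at most $2c_1^{1/4}\Lambda$ to $h\bar x^t$, so $h\|\bar x^t\|\le K\Lambda$. Also $\|y_i^j\|\le c_1^{-1/8}s\sqrt m$ for $j<t$. By (A.1) and (A.2),
$$h\|x_i^t-\bar x^t\|+h\|u_i^t\|\le Kc_1^{-1/8}\alpha hs\sqrt m\le Kc_1^{3/8}s\sqrt{\alpha h}.\tag{D.4}$$
Since $\alpha hs\sqrt m\le\Lambda\le c_1G$, round $t$ is regular. Since $\gamma\Lambda\le s\sqrt{\alpha h}$, each record query has norm at most
$$3\gamma h\|x_i^t\|+3h\|u_i^t\|\le Ks\sqrt{\alpha h}.$$
Now $\alpha h\le\min\{c_1,1/k\}$. This gives $I_t=1$ and the bound on $q_i^t$. With (D.1) and (D.4), it also gives the bound on $\rho^t$.

Finally, (D.2) and (D.3) give $h\|\bar x^t\|\ge\Lambda/K-2c_1^{1/4}\Lambda\ge c_1\Lambda$ for $t\ge T/2$. ∎

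**Lemma D.2 (Weak damping).** *If $\gamma\le c_1\alpha h$, $\gamma T\ge4$, $\Lambda\le c_1G$ and $C\le c_1\gamma\Lambda$, then $\|\nabla f(\bar x^t)\|\ge c_1\Lambda$ for $T/2\le t\le T$.*

*Proof.* In this regime,
$$m=\frac1\gamma,\qquad\frac1{c_1}\le k=\frac1{\alpha h}\le\frac{c_1}\gamma,\qquad\gamma\Lambda=\frac s{\sqrt k},\qquad\frac\gamma\omega=\omega k=\sqrt{\gamma k}\le\sqrt{c_1}.$$

*Step 1: the impulse response.* The characteristic roots are $\sqrt\beta e^{\pm\mathrm i\vartheta}$, where
$$4\sqrt\beta\sin^2(\vartheta/2)=\omega^2-(1-\sqrt\beta)^2.$$
They lie at distance $\omega$ from $1$, and $\vartheta\in[\omega/2,2\omega]$. Hence
$$p_j=\beta^{(j-1)/2}\frac{\sin j\vartheta}{\sin\vartheta},\qquad|p_j|\le\frac{K\beta^{j/2}}\omega,\qquad|\dot p_j|\le K.$$
Because $\vartheta/\gamma$ is large, $\sum_{j\le1/\gamma}\sin^2(j\vartheta)\ge1/(4\gamma)$. For $t\ge T/2$ we have $t-1\ge1/\gamma$, so $\sum_{j<t}p_j^2$ is within a factor $K$ of $1/(\gamma\omega^2)$. Since $\alpha hs/(\omega\sqrt\gamma)=\Lambda$, Assumption 2 now gives (D.3).

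Also $\dot p_{j+1}=\beta\dot p_j-\omega^2p_j$ and $|p_j|\le j$. Therefore
$$\dot p_j\ge1-2\gamma k\ge\tfrac12\qquad(1\le j\le k).\tag{D.5}$$

*Step 2: the models stay in the quadratic region.* We show inductively that each round $j$ is regular, that its record queries have norm at most $c_1^{-1/4}s/\sqrt k\le s$, and that $\rho^j=0$ if $j>k+1$.

Assume this for $j<t$. Then
$$\sum_{j<t}\|\rho^j\|\le2kC\le2c_1s\sqrt k.\tag{D.6}$$
The last term of (D.2) thus contributes at most $Kc_1\Lambda$ to $h\bar x^t$, and $h\|\bar x^t\|\le K\Lambda$. For $j<t$ we also have $\|y_i^j\|\le2c_1^{-1/4}\Lambda$ and $\|e_i^j\|\le K\sqrt n\,\Lambda$. By (A.2),
$$h\|x_i^t-\bar x^t\|\le K\alpha h\,c_1^{-1/4}\Lambda\le\Lambda.$$
So round $t$ is regular, and its record queries have norm at most $K\gamma\Lambda+C\le Ks/\sqrt k$, as required.

*Step 3: the noise saturates every difference.* Let $t>k+1$. Differencing (D.2) and using Lemma A.1 gives
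$$-\frac{u_i^t}\alpha=\Big[\sum_{j<t}\dot p_{t-j}\bar\xi^j+(\mathcal D\dot e)_i^t\Big]+\sum_{j<t}\dot p_{t-j}\eta^j+\sum_{j<t}\dot p_{t-j}\rho^j+(\mathcal D\dot y)_i^t.$$
The bracket is an isotropic Gaussian vector. Its two parts are independent, because the second depends only on the deviations $\xi_l^j-\bar\xi^j$. By (D.5), its rms is at least
$$s\Big(\sum_{j=1}^{t-1}\dot p_j^2\Big)^{1/2}\ge s\sqrt k/4.$$
By (G) and (M), the bracket plus the sampling term has norm at least $s\sqrt k/8$.

By (D.6), the third term has norm at most $Kc_1s\sqrt k$. Since $\|\dot y_l^j\|\le4c_1^{-1/4}s/\sqrt k$, the last term has norm at most $Kc_1^{3/4}s\sqrt k$. Therefore
$$h\|u_i^t\|\ge\alpha hs\sqrt k/16=\gamma\Lambda/16\ge C.$$
Now (D.1) gives $\rho^t=0$, which completes the induction.

Finally, (D.2) and (D.3) give $h\|\bar x^t\|\ge\Lambda/K-Kc_1\Lambda\ge c_1\Lambda$ for $t\ge T/2$. ∎

## E. Lower bound for every tuning

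**Proof of Theorem 2.** Put $\theta^2=c_0R$, so that $\theta\le\sqrt{c_0}\,G_0$. We show that one of the four preceding lemmas gives $\|\nabla f(\bar x^t)\|\ge c_1\theta$ for $T/2\le t\le T$. The choice of lemma depends only on the parameters.

*Step 1: large noise.* Let $h_*=c_1\min\{L,1/(\alpha m)\}$. The function $\Lambda(h)$ is continuous, increasing, and tends to zero as $h\to0$. If $\Lambda(h_*)\ge\theta$, apply Lemma D.1 with $\Lambda(h)=\theta$. We may therefore assume
$$\Lambda(h)<\theta\qquad\text{for all }h\le h_*.\tag{E.1}$$

*Step 2: short horizons.* Suppose that $\alpha T\theta^2\le c_1^2\Delta$. Then $h=\theta^2/(c_1\Delta)$ satisfies $h\le c_1L$ and $\alpha hT\le c_1$. So $h\le h_*$ and $k=T$, and (E.1) reads $\alpha ms\sqrt T\,\theta<c_1\Delta$. Lemma C.1 applies.

In the remaining case, $\alpha T>c_1^2\Delta/\theta^2$. This implies
$$L\alpha T>c_1^2/c_0,\qquad\sigma^2GG_0\,L\alpha T>(c_1/c_0)^2\theta^2.\tag{E.2}$$

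*Step 3: the sensitivity must be small.* Suppose that $L\alpha m\le1$. By (E.2), we then have $m=1/\gamma$, $h_*=c_1L$ and $\alpha h_*T>1$. Using (3), $S\ge\gamma G$ and (E.2), we find
$$\Lambda(h_*)^2=c_1L\alpha s^2/\gamma^2\ge c_1\sigma^2G^2L\alpha T>\theta^2.$$
This contradicts (E.1). Hence $h_*=c_1/(\alpha m)$ and $\Lambda(h_*)\ge c_1s\sqrt m$, so
$$\sigma S\sqrt{Tm}\le s\sqrt m<\theta/c_1.\tag{E.3}$$

If $m=1/\gamma$, then $S^2m\ge GS$, and (E.3) gives $\sigma^2TGS\le\theta^2/c_1^2$. If $m=T$, multiply (E.3) by $\sigma G\le\theta/\sqrt{c_0}$ to get $\sigma^2TGS\le\theta^2/(c_1\sqrt{c_0})$. In both cases, (E.2) yields $S\le c_0L\alpha G_0$ once $c_0\le c_1^6$. Consequently,
$$\gamma\le c_0L\alpha,\qquad C\le2c_0L\alpha G_0.\tag{E.4}$$

*Step 4: moderate thresholds.* Suppose that $C/\gamma\ge\theta/c_1^2$. Take $w=c_1\min\{G_0,C/\gamma\}$, which is at least $\theta/c_1$. Then (E.2)–(E.4) verify the hypotheses of Lemma C.2(i).

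*Step 5: small thresholds.* Suppose that $C/\gamma<\theta/c_1^2$. If $\gamma T\le4$, Lemma C.2(ii) applies with $w=c_1G_0$. Otherwise $m=1/\gamma$, and we choose
$$h=\frac{\gamma^2\theta^2}{c_1^6\,\alpha s^2}.$$
By (E.3), $\alpha h/\gamma\ge c_1^{-4}$. Thus $\Lambda(h)=\theta/c_1^3\le c_1G$ and $C\le c_1\gamma\Lambda(h)$. By (3) and (E.2), $h\le c_0^2c_1^{-8}L\le c_1L$. Lemma D.2 applies.

This proves the first claim with $c=c_0c_1^2$. For $\gamma=1$, repeat the argument with $\theta^2=c_0R_1$. Then (E.2) holds with $G^2$ in place of $GG_0$. Since $m=1$, the contradiction at the start of Step 3 shows that Step 1 or Step 2 must apply. ∎

## F. Matching tuning

**Proof of Theorem 3.**

*Step 1: parameters and privacy.* By Assumption 3,
$$\frac{\gamma\Delta}{3000\alpha R}=\frac{R}{3000\sigma^2G^2}\ge1.$$
Hence $\gamma T\ge1$ and $T\le\Delta/(1500\alpha R)$. Assumptions 1 and 2 follow. The stated bound on $T$ follows from $L\Delta/R=R/(\sigma^2GG_0)\le\sigma^{-2}$.

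The multipliers satisfy $z^2=10T\log(1/\delta)/\varepsilon^2$ and $z_0^2\ge\gamma z^2\ge z^2/T$. Take
$$a=1+\lceil2\log(1/\delta)/\varepsilon\rceil\le5\log(1/\delta)/\varepsilon.$$
The first two terms of (2) sum to at most $aT/z^2\le\varepsilon/2$, and the third is at most $\varepsilon/2$. The tuning is therefore certified.

*Step 2: noise and disagreement.* Since $S\le6\gamma G$,
$$\operatorname{rms}(\bar e^t)^2\le s^2/\gamma\le360\,\sigma^2G^2\gamma T\le R/4.$$
For large $A_0$, chi-square concentration and a union bound give, with probability at least $1-\sigma^2$ and for all $i$ and $t<T$,
$$\|\bar e^t\|\le\sqrt R,\qquad\|e_i^t\|\le\sqrt{nR},\qquad\|\xi_i^t\|\le\sqrt{n\gamma R}\quad(t\ge1).$$
We work on this event. Clipping ensures $\|y_i^t\|\le6G$, and $\|\dot y_i^t\|\le12\gamma G$ for $t\ge1$. Thus
$$\|v_i^0\|\le2\sqrt n\,G,\qquad\|v_i^t\|\le7\sqrt n\,G,\qquad\|\dot v_i^t\|\le14\sqrt{nL\alpha}\,G\quad(t\ge1).$$
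Since $14\Gamma\sqrt{L\alpha}\,G\le\sigma G\le G_0$, the bound (A.2) gives
$$\|x_i^t-\bar x^t\|\le7\alpha\Gamma G,\qquad\|u_i^t-\bar u^t\|\le\alpha G_0+2\alpha nG\lambda^{t/2}.\tag{F.1}$$

*Step 3: clipping has a small total effect.* We show inductively that $\|\bar v^t\|\le4G_0$. Assume this for all earlier rounds. By (F.1), in each round $1\le j\le t$ clipping changes a record's difference by at most
$$(L\|u_i^j\|-C)_+\le2L\alpha nG\lambda^{j/2}.$$
The error $y_i^j-\nabla f_i(x_i^j)$ starts at zero. In each round it receives the mean clipping error and is multiplied by $\beta$. Its norm is therefore at most $2L\alpha\Gamma G$. Together with (F.1), this gives, for $j\le t$,
$$\|\bar v^j-\nabla f(\bar x^j)\|\le\sqrt R+9L\alpha\Gamma G\le2\sqrt R.$$
Smoothness and $L\alpha\le1$ then imply
$$f(\bar x^{j+1})\le f(\bar x^j)-\tfrac\alpha2\|\nabla f(\bar x^j)\|^2+2\alpha R.\tag{F.2}$$
Hence $f(\bar x^t)-\inf f\le\Delta+2\alpha TR\le2\Delta$, and
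$$\|\nabla f(\bar x^t)\|\le\min\{G,2\sqrt{L\Delta}\}\le2G_0.$$
It follows that $\|\bar v^t\|\le2G_0+2\sqrt R\le4G_0$, which completes the induction.

*Step 4: stationarity.* Summing (F.2) gives
$$\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2\le\frac{2\Delta}{\alpha T}+4R\le6004R.$$
The complementary event adds at most $\sigma^2G^2\le R$ to the expectation. ∎
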